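# The Exact Sparsity Threshold for ℓ1 Identifiability of Kronecker-structured Dictionaries under Separable Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many atoms per mode can be active before the $\ell_1$ criterion stops identifying a Kronecker-structured representation of tensor data. The $K$ coordinate dictionaries are fixed incoherent tight frames. The coefficient tensors have random product supports whose side lengths are proportional to the dimensions. We give an explicit function $\Theta$ of the aspect ratios and sparsity fractions. If $\Theta<1$, the generating dictionaries and coefficients form a strict local minimum of the criterion, and for tensors of balanced shape a polylogarithmic number of noiseless samples suffices. If $\Theta>1$, they are not a local minimum for any sample size. The surface $\Theta=1$ is also the phase transition of basis pursuit on product supports. It agrees with the mode-wise Donoho–Tanner conditions for strongly overcomplete dictionaries, but is strictly more demanding in general.

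## I. Introduction

A Kronecker-structured (KS) dictionary represents a tensor through one small coordinate dictionary per mode. Its natural companion is the *separable sparsity* model, in which each sample selects some atoms in every mode and uses all of their products [2]. Shakeri, Sarwate, and Bajwa [1] showed that in this model the $\ell_1$-regularized dictionary learning (DL) objective has a local minimum near the generating coordinate dictionaries.

Their conditions are sufficient ones, based on cumulative coherence. For incoherent $m_k\times p_k$ tight frames of fixed redundancy, they allow $O(\sqrt{m_k})$ active atoms in mode $k$. This leaves open where identifiability actually ends. The usual compressed sensing phase transition does not answer the question, because a product support is aligned with the Kronecker structure of the dictionary.

### A. Our Contributions

We locate the boundary exactly in the noiseless proportional regime.

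1. Theorem 1 gives the phase transition $\Theta=1$ for $\ell_1$ recovery of separably sparse tensors of any fixed order. The coordinate dictionaries are deterministic and may be equal to each other.
2. Corollary 1 compares this transition with the $K$ one-mode transitions. In particular, recovery can fail even though every mode is strictly below its Donoho–Tanner threshold.
3. Theorem 2 shows that the threshold stays the same when the coordinate dictionaries are also unknown. For balanced tensors, a polylogarithmic number of samples suffices throughout the region $\Theta<1$, and a logarithmic number is necessary.

### B. Relationship to Prior Work

Local identifiability by $\ell_1$ criteria for vector data was studied in [5]–[8]. For tensor data, [1] and [4] give sufficient conditions with polynomial sample bounds, and [3] gives minimax lower bounds. Recovery with a known KS dictionary has been analyzed through coherence and restricted isometry constants [2], [9], [10]. These tools do not locate a transition.

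The Donoho–Tanner curve [11] is known to extend to matrices with independent entries [12] and to deterministic matrices satisfying a condition on the row-space projector [13]. Monajemi and Donoho [14] treat $I\otimes A$, where the problem splits into vector problems. The transition found here is a different one, and we know of no earlier formula for it.

Our proofs borrow several ideas. The use of message passing to build a dual certificate comes from [12], and our iteration is a multi-type version of those in [15], [16]. Its analysis follows the diagram approach of [17], [18]. The results there for deterministic $p\times p$ matrices require entries of size $p^{-1/2+o(1)}$, which fails for our Kronecker projectors. We use a spanning-tree refinement of the graph bound of Mingo and Speicher [19] instead. Lemma 2 is an entrywise form of asymptotic freeness, in the spirit of [20]. The proof of Theorem 2 uses the tangent-space argument of [5] and the golfing scheme of [21].

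### C. Notational Convention and Preliminaries

We write $\|A\|$ for the spectral norm, $\|A\|_{\max}$ for the largest absolute entry, and $x_{(k)}$ for the mode-$k$ unfolding of a vectorized tensor $x$. The variable $g_0$ is standard normal with density $\phi$. Limits are taken as $p\to\infty$, and the positive constants $c,C$ do not depend on $p$. *Overwhelming probability* means probability $1-p^{-\omega(1)}$. We set $\mu=\exp(-c\sqrt{\log p})$ for a sufficiently small $c$.

We use four standard facts.

- **Poincaré inequalities.** A function $X$ of a standard Gaussian vector satisfies $\|X-\mathbb EX\|_{L^q}\le C\sqrt q\,\big\|\|\nabla X\|_2\big\|_{L^q}$ for $q\ge2$ [23]. The same holds for independent two-valued variables, with $\nabla X$ the vector of changes caused by flipping one variable [24].
- **Tree packing** [25]. A multigraph has two edge-disjoint spanning trees if every partition of its vertices into $r$ parts has at least $2(r-1)$ crossing edges.
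- **Matrix concentration** [26]. Suppose independent positive semidefinite $n\times n$ matrices of norm at most $\mu$ have expected sum $\succeq cI$. Then their sum is $\succeq cI/2$ with probability at least $1-ne^{-c/(8\mu)}$. An average of $N$ i.i.d. $n\times n$ matrices of norm at most $R$ is within $CR\sqrt{u/N}$ of its mean with probability at least $1-2ne^{-u}$.
- **Weighted approximation** [27]. For every $\epsilon>0$, a bounded continuous function on $\mathbb R$ is within $\epsilon e^{|x|}$ of a polynomial.

Section II states the model. Sections III and IV treat known and unknown dictionaries, and Section V concludes. Lemmas and propositions are proved in the appendices.

## II. System Model

Fix $K\ge2$. Let $D_k\in\mathbb R^{m_k\times p_k}$ have full row rank, and put $D=\bigotimes_kD_k$ and $p=\prod_kp_k$. Let $P_k$ be the orthogonal projector onto the row space of $D_k$, and let $P=\bigotimes_kP_k$. We observe independent samples $y_n=Dx_n$, $n\in[N]$.

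*Coefficient distribution:* Each $x$ has support $J=J_1\times\dots\times J_K$, where the $J_k\subset[p_k]$ are independent uniform subsets of size $s_k$. The entries on $J$ are i.i.d. from a fixed bounded symmetric law with no atom at zero. We write $\sigma=\operatorname{sign}(x)$.

*Dimensions and incoherence:* Throughout, we assume that for some $c_0>0$,
$$\frac{m_k}{p_k}\to\alpha_k,\qquad \frac{s_k}{p_k}\to\rho_k,\qquad 0<\rho_k<\alpha_k<1,\qquad \Big\|P_k-\frac{m_k}{p_k}I\Big\|_{\max}\le p^{-c_0}.\tag{1}$$
The last condition forces $p_k\ge cp^{2c_0}$. It holds for unit-norm tight frames of coherence at most $p^{-c_0}$.

The sparse coding and DL problems are
$$\min_{x'}\|x'\|_1\quad\text{subject to }Dx'=Dx,\tag{2}$$
$$\min_{D'_{1:K},\,x'_{1:N}}\ \sum_n\|x'_n\|_1\quad\text{subject to }\Big(\bigotimes_kD'_k\Big)x'_n=y_n\text{ for all }n,\tag{3}$$
where each $D_k'$ has unit-norm columns.

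*The threshold function:* An index $i=(i_1,\dots,i_K)$ has *type* $T=\{k:i_k\notin J_k\}$. Thus $J$ is the set of indices of type $\emptyset$. For $T\subseteq[K]$ and $\lambda\in[0,1]^K$, put
$$\pi_T=\prod_{k\in T}(1-\rho_k)\prod_{k\notin T}\rho_k,\qquad a_T(\lambda)=\prod_{k\in T}(1-\lambda_k)\prod_{k\notin T}\lambda_k,$$
$$b_k=\frac{\rho_k(1-\alpha_k)}{(1-\rho_k)(\alpha_k-\rho_k)},\qquad b_T=\prod_{k\in T}b_k.$$

Let $\nu_k$ be the measure with mass $\alpha_k-\rho_k$ at $0$, mass $(\alpha_k+\rho_k-1)_+$ at $1$, and density
$$\frac{\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}}{2\pi\lambda(1-\lambda)}\ \text{ on }[\lambda_-,\lambda_+],\qquad \lambda_\pm=\Big(\sqrt{\alpha_k(1-\rho_k)}\pm\sqrt{\rho_k(1-\alpha_k)}\Big)^2 .$$
This is the spectral measure of a projection of trace $\rho_k$, compressed to the range of a free projection of trace $\alpha_k$ [28]. It satisfies $\nu_k((0,1])=\rho_k$ and $\int_{\lambda>0}\frac{1-\lambda}{\lambda}\,d\nu_k=(1-\rho_k)b_k$. Let $\nu=\bigotimes_k\nu_k$.

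For positive weights $\gamma=(\gamma_T)_{T\ne\emptyset}$, define
$$a_\gamma=\sum_{T\neq\emptyset}\gamma_Ta_T,\qquad d_T(\gamma)=\frac1{\pi_T}\int_{a_\emptyset=0}\frac{\gamma_Ta_T}{a_\gamma}\,d\nu .$$
For $d\in(0,1)$, let $\tau=\tau(d)$ solve $\mathbb P(|g_0|>\tau)=d$, and put
$$\kappa(d)=(1-d)\Big(\frac{2\phi(\tau)}{\tau d}-1\Big).$$
The threshold function is
$$\Theta=\sup_{\gamma>0}\frac{\mathcal N(\gamma)}{\mathcal D(\gamma)},\qquad \mathcal N(\gamma)=\sum_{T\ne\emptyset}\pi_T\gamma_Tb_T,\qquad\mathcal D(\gamma)=\sum_{T\ne\emptyset}\pi_T\gamma_T\,\kappa(d_T(\gamma)).\tag{4}$$

## III. Asymptotic Recovery Results

Define
$$t^*(J,\sigma)=\min\{\|w_{J^c}\|_\infty:\ Pw=w,\ w_J=\sigma_J\}.$$
By duality, $x$ solves (2) if and only if $t^*\le1$. It is the only solution if $t^*<1$ and $D_J$ is injective [22].

**Theorem 1.** *Under (1), $t^*(J,\sigma)\to\sqrt\Theta$ in probability. If $\Theta<1$, then $x$ is the unique solution of (2) with overwhelming probability. If $\Theta>1$, then with probability tending to one $x$ is not a solution.*

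### A. Discussion

Put $d_k^0=(\alpha_k-\rho_k)/(1-\rho_k)$ and $\Theta_k=b_k/\kappa(d_k^0)$, which is (4) for a single mode. It increases with $\rho_k$. The equation $\Theta_k=1$ reads
$$\alpha_k=\rho_k+(1-\rho_k)\,\mathbb P(|g_0|>\tau),\qquad \rho_k\tau=(1-\rho_k)\,\mathbb E(|g_0|-\tau)_+ .$$
This is the Donoho–Tanner curve.

**Corollary 1.**

*(a) $\Theta\ge\max_k\Theta_k$.*

*(b) There is $\alpha_0(K)>0$ such that, when all $\alpha_k\le\alpha_0(K)$, we have $\Theta<1$ if and only if $\max_k\Theta_k<1$.*

*(c) For $K=2$ and $\alpha_1=\alpha_2$ sufficiently close to one, there is an interval of values $\rho_1=\rho_2$ on which $\max_k\Theta_k<1<\Theta$.*

The failure in (c) comes from atoms that lie outside the support in both modes. No one-mode problem contains them.

### B. Proof Outline

A maximizer of a perturbed version of (4) supplies the parameters of a contracting iteration. The iteration yields both an approximate dual certificate and a matching lower bound on $t^*$. We control its error at every index, and this lets us correct it to an exact certificate.

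The first lemma concerns a connected rooted multigraph $H$ whose oriented edges $e=(e^-,e^+)$ carry matrices $A_e$. Its value at $i$ is
$$\operatorname{val}_i(H)=\sum_j\prod_eA_e\big(j(e^-),j(e^+)\big),$$
summed over vertex labelings $j$ that give the root the label $i$. A *2-cut* is an edge cut of size two. A *pocket* is an inclusion-minimal set of non-root vertices with exactly two boundary edges.

**Lemma 1.** *Suppose all degrees are even and all $\|A_e\|\le1$. Then $|\operatorname{val}_i(H)|\le1$. If $e$ lies in no 2-cut, then $|\operatorname{val}_i(H)|\le\|A_e\|_{\max}$. An edge inside a pocket lies in no 2-cut.*

Let $\Pi_k$ be the coordinate projector onto $J_k$. Put $L_k=P_k(\Pi_kP_k\Pi_k)^+$ and $S_k=L_kP_k$.

**Lemma 2.** *There is a family of good sets $J_k$, of overwhelming probability, for which the following hold uniformly.*

*(a) $\Pi_kP_k\Pi_k\succeq c\,\Pi_k$, and the off-diagonal entries of $S_k$ are $O(\mu)$.*

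*(b) Every fixed polynomial in $P_k,\Pi_k$ is entrywise within $o(1)$ of a fixed combination of $I$ and $\Pi_k$. The eigenvalue counting measure of $P_k\Pi_kP_k$ on the range of $P_k$, divided by $p_k$, converges to $\nu_k$.*

*(c) $\mathbb E[L_k1_{\rm good}]$ is within $O(\mu)$ of a multiple of $P_k$ in spectral norm. For every deterministic $Z=P_kZ$ with zero diagonal,*
$$\Big\|\mathbb E[(P_k-S_k)Z\Pi_k1_{\rm good}]-\tfrac{\rho_k(\alpha_k-\rho_k)}{\alpha_k}Z\Big\|\le o(1)\|Z\|.$$

Call $J$ good if every $J_k$ is good. We now fix an arbitrary sequence of good supports, so all conclusions hold uniformly over good supports.

Let $I_T$ project onto the indices of type $T$. Let $\mathcal A$ be the algebra of fixed polynomials in the $P_k$ and $\Pi_k$, each acting on its own mode, closed under $\limsup_p\|\cdot\|$. By Lemma 2(b), every $A\in\mathcal A$ has the form
$$A=\sum_Tc_T(A)I_T+A^\circ,\qquad\|A^\circ\|_{\max}\to0 .$$
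We call $A$ *hollow* if $A=A^\circ$.

Put $L=\bigotimes_kL_k$, $F=\{w:Pw=w,\ w_J=0\}$, and $\Gamma=\sum_{T\ne\emptyset}\gamma_TI_T$. The vectors admissible in the definition of $t^*$ form the affine space $L\sigma+F$. Let $Q_1=P-\bigotimes_kS_k$ be the orthogonal projector onto $F$, and let $Q=(Q_1\Gamma Q_1)^+\Gamma$ be the $\Gamma$-weighted projector onto $F$.

**Lemma 3.** *We have $L,Q_1,Q\in\mathcal A$ and $Q_1\Gamma L=0$. For $T,U\ne\emptyset$,*
$$c_T(LL^\top)=b_T,\qquad c_T(Q)=d_T(\gamma)\in(0,1),$$
$$\pi_Tc_T(QI_UQ^\top)=R_{TU}:=\int_{a_\emptyset=0}\frac{\gamma_U^2a_Ta_U}{a_\gamma^2}\,d\nu .$$

Write $d_T=d_T(\gamma)$ and $e_T=1-d_T$.

**Lemma 4.** *For every $\eta\in(0,1)$ there exist weights $\gamma>0$ with $\sum_T\gamma_T=1$, numbers $t,v_T,\zeta_T>0$, and an odd $C^1$ function $f$ with $|f|\le t$ and $0\le f'\le1$, having the following properties. For $z_T\sim N(0,v_T)$ and $u_T=(f(z_T)-e_Tz_T)/d_T$,*
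$$\mathbb Ef'(z_T)=e_T,\qquad e_T^2v_T=b_T+\zeta_T+\frac1{\pi_T}\sum_UR_{TU}\,\mathbb Eu_U^2-d_T^2\,\mathbb Eu_T^2.\tag{5}$$
*With constants independent of $\eta$, we have $\Theta\le t^2\le\Theta+C\eta$, $\ \mathcal D(\gamma)\ge c$, $\ \mathcal N(\gamma)\ge t^2\mathcal D(\gamma)-C\eta$, and*
$$\sum_T\pi_T\gamma_T\Big(\frac{e_T}{d_T}\mathbb E|z_T-f(z_T)|+\sqrt{\zeta_T}\Big)\le t\,\mathcal D(\gamma)+C\sqrt\eta.\tag{6}$$

Let $g,g',g''$ be independent standard Gaussian vectors in $\mathbb R^p$, and realize the signs as $\sigma=I_\emptyset\operatorname{sign}(g)$. Let $\psi(x)$ be a positive multiple of $\tanh(x/\epsilon)$ with $\mathbb E\psi(g_0)^2=1$. Then $\bar\psi=\mathbb E|\psi(g_0)|$ tends to one as $\epsilon\downarrow0$.

Write $d,e,v,\zeta$ for the diagonal matrices that equal $d_T,e_T,v_T,\zeta_T$ on type $T\ne\emptyset$ and vanish on $J$. Put $\xi=\zeta^{1/2}g'$ and $z^0=v^{1/2}g''$, and iterate
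$$d\,u^r=f(z^r)-ez^r,\qquad w^r=L\psi(g)+Qu^r,\qquad e\,z^{r+1}=w^r+\xi-d\,u^r.\tag{7}$$
The first and last equations hold on $J^c$, and $u^r,z^r$ vanish on $J$.

**Proposition 1.** *Fix $r$. Uniformly over $i$ of type $T\ne\emptyset$, the vector $(z_i^r,z_i^{r+1},(L\psi(g))_i)$ converges in law and in moments to a centered Gaussian vector depending only on $T$. In the limit, $z_i^r$ has variance $v_T$ and $z_i^{r+1}-z_i^r$ has variance at most $C\theta^r$. Here $C$ and $\theta<1$ do not depend on $r$ or $\psi$. Moreover,*
$$\max_i\sum_j\big(\mathbb E[(Qu^r)_i\sigma_j]\big)^2\to0.\tag{8}$$

**Lemma 5.** *Fix $\Lambda\ge1$, $t_0>0$ and $\delta\in(0,1)$. Let $y\in\mathbb R^{J^c}$ be an odd $\Lambda$-Lipschitz function of $(g,g',g'')$ with $\max_i\mathbb P(|y_i|>t_0)\le c(\delta/\Lambda)^8$. Then there is an odd $(\log p)^C$-Lipschitz function $\tilde y$ with values in $F$ such that $\mathbb E[\tilde y\sigma^\top]=0$ and*
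$$\max_{i\notin J}\big\|(|y_i+\tilde y_i|-t_0-\delta)_+\big\|_{L^{\log p}}\to0 .$$

**Proposition 2.** *Let $t_1>\sqrt\Theta$. For good $J$ there is a vector $W=W(J,\sigma)\in L\sigma+F$ such that $\|W_{J^c}\|_\infty\le t_1$ with overwhelming probability. Given $J$, it satisfies $\mathbb E[W\sigma^\top]=L$, and $\langle a,W\rangle$ is $(\log p)^C$-subgaussian for every unit vector $a$.*

*Proof of Theorem 1.* Proposition 2 gives the upper bound on $t^*$, and Lemma 2(a) gives injectivity of $D_J$.

For the lower bound, put $h=\Gamma(w^r-u^r)$. Both $\Gamma L\psi(g)$ and $\Gamma(Q-I)u^r$ are orthogonal to $F$, and $h$ vanishes on $J$. Hence
$$\langle L\sigma,h\rangle\le t^*\|h\|_1 .$$
On $J^c$, (7) gives
$$w^r-u^r=ed^{-1}\big(z^r-f(z^r)\big)+e(z^{r+1}-z^r)-\xi .$$
For large fixed $r$, Proposition 1 and (6) therefore give $\limsup\mathbb E\|h\|_1/p\le t\mathcal D(\gamma)+C\sqrt\eta$.

Since $Q_1\Gamma L=0$,
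$$\langle L\psi(g),h\rangle=\langle L\psi(g),\Gamma L\psi(g)\rangle-\langle L\psi(g),\Gamma u^r\rangle .$$
The first term has mean $p\,\mathcal N(\gamma)+o(p)$. The second has mean $o(p)$, by Gaussian integration by parts in the limit and the identity $\mathbb Ef'(z_T)=e_T$. By Poincaré's inequality, $\|h\|_1$ and $\langle L\psi(g),h\rangle$ have variance $O(p)$.

With probability tending to one, $\|h\|_2\le C_\eta\sqrt p$, where $C_\eta$ does not depend on $\psi$, and $\|L(\sigma-\psi(g))\|_2^2\le C(1-\bar\psi)p$. Choosing $\bar\psi$ close to one, we obtain
$$t^*\ge\frac{t^2\mathcal D(\gamma)-C\eta}{t\,\mathcal D(\gamma)+C\sqrt\eta}$$
with probability tending to one. The right side tends to $\sqrt\Theta$ as $\eta\to0$. ∎

## IV. Finite Sample Identifiability Results

We now let the coordinate dictionaries vary. Put $\beta=1+\max_kp_k^2/p$. This is at most $2$ when no $p_k$ exceeds the product of the others.

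**Theorem 2.** *Assume (1), and let each $D_k$ be a unit-norm tight frame.*

*(a) If $\Theta<1$ and $\beta^2(\log p)^C\le N\le p^{O(1)}$, then with overwhelming probability $(D_{1:K},x_{1:N})$ is a strict local minimum of (3).*

*(b) If $\Theta>1$, then for any $N\ge1$, with probability tending to one it is not a local minimum.*

*(c) If $N\le c\log p$, then with probability tending to one it is not a strict local minimum.*

### A. Discussion

Theorem 2 allows $s_k$ proportional to $m_k$ and identifies the admissible constants exactly. For bounded $\beta$ it needs polylogarithmically many samples. The bound in [1] is of order $\max_km_kp_k^3\varepsilon_k^{-2}$ for accuracies $\varepsilon_k$. That bound also covers non-tight dictionaries and quantifies the effect of noise, which ours does not.

Part (a) has a qualitative consequence for the regularized objective of [1]. Minimize (3) over the coefficients. The resulting function is continuous near $D_{1:K}$ and has a strict local minimum there, because the optimal coefficients at $D_{1:K}$ are unique. The regularized objective, suitably normalized, converges locally uniformly to this function as the penalty and the noise tend to zero. So it has a local minimum within any prescribed radii $\varepsilon_k$ once both are small enough.

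### B. Proof Outline

We adjust the certificates of Proposition 2 so that they also certify stationarity in the dictionaries. Let
$$\mathcal T_k=\{E\in\mathbb R^{p_k\times p_k}:P_kE=E,\ \operatorname{diag}E=0\},\qquad\mathcal T=\bigoplus_k\mathcal T_k,$$
with norm $\|E\|=\max_k\|E_k\|$. The orthogonal projection onto $\mathcal T_k$ is
$$\mathcal P_k(Y)=P_kY-\frac{p_k}{m_k}P_k\operatorname{Diag}(P_kY),$$
where $\operatorname{Diag}$ keeps the diagonal part. It is bounded for the spectral norm, and $\mathcal P_k(P_k)=0$.

For a sample $x$, define $\Phi:\mathbb R^p\to\mathcal T$ by
$$\Phi(w)_k=\frac{p_k}p\,\mathcal P_k\big(w_{(k)}x_{(k)}^\top\big).$$
Take $W$ from Proposition 2 with $t_1<1$, and set $W=0$ when $J$ is not good.

**Lemma 6.** *We have $\|\mathbb E\Phi(W)\|\le C\mu$. There is a linear map $V:\mathcal T\to F$, depending on the sample, such that for each fixed $Z\in\mathcal T$ of norm one:*

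- *$\|\mathbb E\Phi(V(Z))-Z\|=o(1)$;*
- *$\|V(Z)\|_\infty\le\log p$ with overwhelming probability;*
- *an average of $N'\le p^{O(1)}$ independent copies of $\Phi(V(Z))$, or of $\Phi(W)$, is within $\beta(\log p)^{C_1}/\sqrt{N'}$ of its mean with overwhelming probability.*

*These bounds are uniform in $Z$.*

*Proof of Theorem 2.* (a) A subscript $n$ refers to sample $n$. Split the samples into two halves, and split each half into $B=\lceil\log^2p\rceil$ batches of nearly equal size.

Fix one half and a target $Z^0=Z\in\mathcal T$. For $n$ in the $b$th batch $\mathcal B_b$, define
$$U_n(Z)=\frac{V_n(Z^{b-1})}{|\mathcal B_b|},\qquad Z^b=Z^{b-1}-\sum_{n\in\mathcal B_b}\Phi_n(U_n(Z)).$$
The maps $U_n$ and $\mathcal R:Z\mapsto Z^B$ are linear, and $\sum_n\Phi_nU_n=I-\mathcal R$. Each $Z^{b-1}$ is independent of batch $b$. For fixed $Z$, Lemma 6 therefore gives, with overwhelming probability,
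$$\|\mathcal RZ\|\le2^{-B}\|Z\|,\qquad\|U_n(Z)\|_\infty\le C\|Z\|(\log p)^3/N .$$

Apply this to an orthonormal basis of $\mathcal T$. It follows that $\mathcal R$ has norm $p^{-\omega(1)}$ and that each $U_n$ has norm $p^{O(1)}$. The maps $\tilde U_n=U_n(I-\mathcal R)^{-1}$ thus satisfy
$$\sum_n\Phi_n\tilde U_n=I,\tag{9}$$
and they obey the same $\ell_\infty$ bound for each fixed $Z$.

Now take $Z=-\sum_n\Phi_n(W_n)$, with the sum over the *other* half. This target is independent of the present half, and its norm is at most $CN\mu+\beta\sqrt N(\log p)^{C_1}$. So the corrections $\tilde U_n(Z)$ have $\ell_\infty$ norm $o(1)$. Add them to the $W_n$, and do the same with the halves exchanged, always forming the target from the original certificates. We obtain
$$W_n'\in L_n\sigma_n+F_n,\qquad\|(W'_n)_{J_n^c}\|_\infty\le1-c,\qquad\sum_n\Phi_n(W_n')=0.\tag{10}$$

Suppose that the generating point is not a strict local minimum. Take other feasible points converging to it with no larger objective, normalize the differences, and pass to a limit. This gives a nonzero direction $(\Delta_{1:K},h_{1:N})$ that satisfies the linearized constraints and
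$$\sum_n\Big(\langle\sigma_n,h_n\rangle+\|(h_n)_{J_n^c}\|_1\Big)\le0.\tag{11}$$

Put $E_k=(m_k/p_k)D_k^\top\Delta_k$. Tightness gives $\Delta_k=D_kE_k$, and the unit-norm constraints give $E_k\in\mathcal T_k$. The linearized data constraint is $P(h_n+\sum_kx_n\times_kE_k)=0$, where $\times_k$ is the mode-$k$ product. For every $w=Pw$, this implies
$$\langle w,h_n\rangle=-\sum_k\frac p{p_k}\langle\Phi_n(w)_k,E_k\rangle.\tag{12}$$

By (10) and (12), $\sum_n\langle W_n',h_n\rangle=0$. Subtracting this from (11) shows that every $h_n$ vanishes off $J_n$. The left side of (12) is then zero for $w\in F_n$, so (9) forces $E=0$. Finally $Dh_n=0$, and Lemma 2(a) gives $h_n=0$. This is a contradiction.

(b) By Theorem 1, $x_1$ does not solve the convex problem (2). The objective can therefore be decreased by an arbitrarily small change of $x_1$.

(c) Each atom of $D_1$ is unused with probability $(1-s_1/p_1)^N\ge p_1^{-1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, some atom is unused with probability tending to one. That atom can be moved freely. ∎

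## V. Conclusion

Under separable sparsity, the surface $\Theta=1$ is the exact boundary both for $\ell_1$ sparse coding and for local identifiability of tight KS dictionaries together with their coefficients. The results are asymptotic with $K$ fixed. The converse concerns the $\ell_1$ criterion and does not rule out other estimators. The exact DL boundary for non-tight coordinate dictionaries, and its dependence on noise, are not determined here.

## Appendix A

*Proof of Lemma 1.* A 4-edge-connected multigraph has at least $2r$ crossing edges for any partition into $r\ge2$ parts. It therefore retains two edge-disjoint spanning trees after any two edges are deleted.

Fix the label of one vertex and apply Cauchy–Schwarz to the two trees. Rows and columns of the $A_e$ have $\ell_2$ norm at most one, so the sum of squared products along each tree is at most one. Hence the sum of absolute products over all edges is at most the product of $\|A_e\|_{\max}$ over the edges outside the trees. All cuts of $H$ are even, so this proves the bounds when $H$ has no 2-cut.

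Otherwise, let $S$ be a pocket whose boundary edges enter at $a$ and $b$. By minimality, every nonempty proper subset of $S$ has at least four boundary edges in $H$. Thus $H[S]$, with an extra edge $ab$, is 4-edge-connected. In particular $H[S]$ is 3-edge-connected, so its edges lie in no 2-cut.

Summing the product of the edges inside $S$ over the labels of $S\setminus\{a,b\}$ gives a matrix indexed by the labels of $a$ and $b$. It is diagonal if $a=b$. Choose the two trees to avoid $ab$ and $e$. The absolute row and column sums of this matrix are then at most one, and at most $\|A_e\|_{\max}$ if $e$ is inside $S$. The same bounds hold for its spectral norm.

Multiply it by the two boundary matrices, replacing $S$ by a single edge. If $e$ was not inside $S$, it survives and still lies in no 2-cut. Induction on the number of vertices completes the proof. ∎

*Proof of Lemma 2.* Drop the index $k$, write $n=p_k$, and put $M=P-(m_k/n)I$ and $B=\Pi-(s_k/n)I$. Let $r_0=\lceil\sqrt{\log p}\rceil$. All words below have length $O(r_0)$. At first, let indices enter $J$ independently with probability $s_k/n$.

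*Step 1: means.* Let $A_1,\dots,A_{r-1}$ equal $M$, except that one of them may be any matrix of norm at most one with zero diagonal. Then
$$\|\mathbb E[BA_1B\cdots A_{r-1}B]\|\le r^{2r}p^{-c_0}.\tag{13}$$
To see this, test against two unit vectors, placed on two edges at a root, and expand in cumulants of the diagonal of $B$. There are at most $r^r$ partitions of the $r$ positions. Each has weight at most $r^r$, and the weight vanishes if there is a singleton.

Every remaining partition gives a graph with even degrees and non-root degrees at least four. The root has degree two, so there is a pocket $S$, and it contains at least $2|S|-1$ edges. Either one of them carries $M$, or $S$ has a loop with zero diagonal. Lemma 1 gives (13).

*Step 2: entries.* Put $X_r=M(BM)^r$, $q=\lceil\log^2p\rceil$, and $x_r=\big\|\|X_r\|_{\max}\big\|_{L^q}$. Flipping index $j$ changes $X_r(i,l)$ by
$$\sum_{a\le b}X_{a-1}(i,j)\,c_{ab}\,X_{r-b}(j,l),\qquad|c_{ab}|\le1,$$
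where $a$ and $b$ are the first and last positions that use the rank-one change. Columns of $X_{r-b}$ have norm at most one, and $n^{2/q}\le C$. The discrete Poincaré inequality and (13) give
$$x_r\le Cr^{2r}p^{-c_0}+C\sqrt q\,r^2\max_{a<r}x_a .$$
Thus $x_r\le p^{-c_0+o(1)}$, and all $\|X_r\|_{\max}\le p^{-c_0/2}$ with overwhelming probability. This survives conditioning on $|J|=s_k$, an event of probability at least $1/(n+1)$.

The matrices $M^2$ and $B^2$ are affine in $M$ and $B$. A word of length $r$ in $P,\Pi$ is therefore a combination of $I$, $B$, and alternating words containing $M$, with total coefficient at most $C^r$. The same expansion holds for free projections. For them, the alternating words containing $M$ have zero trace, even after multiplication by $\Pi$. So the off-diagonal entries of the word are at most $p^{-c_0/3}$, and its diagonal entries on $J$ and on $J^c$ are within $p^{-c_0/3}$ of the corresponding normalized free traces. This proves (b).

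*Step 3: the smallest eigenvalue.* Generate $J$ by deleting a uniform subset $J'$ from a uniform set $J^+$ of density $\rho^+\in(\rho_k,\alpha_k)$. Let $\lambda_*>0$ be the value of $\lambda_-$ for $(\alpha_k,\rho^+)$. By Step 2, the diagonal entries of $(I-P_{J^+J^+})^{r_0}$ are at most $(1-\lambda_*+o(1))^{r_0}+p^{-c_0/3}$. The spectral projector $Y$ of $P_{J^+J^+}$ onto $[0,\lambda_*/2]$ consequently has diagonal entries at most $\mu$.

Matrix concentration gives $Y\Pi_{J'}Y\succeq cY$ with overwhelming probability. As before, we sample independently and then condition on the size. Any $a$ supported on $J$ satisfies $\Pi_{J'}a=0$, so
$$\sqrt c\,\|Ya\|_2\le\|\Pi_{J'}Ya\|_2=\|\Pi_{J'}(I-Y)a\|_2\le\|(I-Y)a\|_2 .$$
Hence $a^\top Pa\ge c'\|a\|_2^2$.

Call $J$ good if this bound and the entry bounds of Step 2 hold. Truncating the Neumann series of $(P_{JJ})^{-1}$ after $r_0$ terms approximates $L$ and $S$ within $O(\mu)$ by polynomials covered by Step 2. This proves (a).

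*Step 4: expectations.* Couple a uniform set and an independently sampled set so that one contains the other. Given the uniform set, each index lies in their symmetric difference with probability $O(n^{-1/2})$. Telescope a word so that the factors to the left of the difference use the uniform set, and test against unit vectors. This shows that its two expectations differ by $O(r_0n^{-1/4})$ in norm. The same holds for words containing $Z/\|Z\|$. Bad supports contribute $p^{-\omega(1)}$ to the expected polynomials.

By (13), the expectations of $L$ and $P-S$ on the good event are within $O(\mu)$ of $\operatorname{span}\{I,M\}$. Multiplying on the left by $P$ shows that they are within $O(\mu)$ of multiples of $P$. For $P-S$, taking traces identifies the multiple as $(m_k-s_k)/m_k+o(1)$. Finally, $MZ$ is a multiple of $Z$, so (13) also gives $\|\mathbb E[(P-S)ZB1_{\rm good}]\|\le C\mu\|Z\|$. This proves (c). ∎

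*Proof of Lemma 3.* Membership in $\mathcal A$ follows from Lemma 2(a) and from $Q_1\Gamma Q_1\succeq(\min_T\gamma_T)Q_1$.

Take an orthonormal eigenbasis of each $P_k\Pi_kP_k$ on the range of $P_k$. The tensor products $\varphi$ of these vectors diagonalize every $PI_TP$, with eigenvalues $a_T(\lambda)$. Those with $a_\emptyset=0$ span $F$, and the others span the range of $L$. Thus $Q_1\Gamma L=0$, and
$$Q=\sum_{a_\emptyset=0}\frac{\varphi\varphi^\top\Gamma}{a_\gamma},\qquad LL^\top=\sum_{a_\emptyset>0}\frac{\varphi\varphi^\top}{a_\emptyset}.$$
Taking traces gives the formulas, by Lemma 2(b) and the gap at zero in Lemma 2(a).

The set $\Omega_T=\{\lambda:\lambda_k=0\text{ exactly for }k\in T\}$ has positive measure, so $d_T>0$. Also $\nu(a_T>0)\le\pi_T$ and $\nu(a_T>0,\ a_\emptyset>0)>0$, so $d_T<1$. ∎

*Proof of Lemma 4.* Let $f_0$ be truncation to $[-t,t]$. Let $e=1-d$ and $z\sim N(0,t^2/\tau(d)^2)$. The derivative of $2\phi(\tau)/\tau$ with respect to $d$ is $1+\tau^{-2}$. Direct integration then gives $\mathbb Ef_0'(z)=e$ and
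$$\mathbb E\Big(\frac{f_0(z)-ez}{d}\Big)^2=t^2\kappa'(d),\qquad\frac ed\,\mathbb E|z-f_0(z)|=t\kappa(d),\qquad\kappa+de\kappa'=\frac{e^2}{\tau^2}.\tag{14}$$
In particular $\kappa'>0$, $\ 0<\kappa\le2/\pi$, and $d\kappa'\le\min(\tau^{-2},d^{-1})\le C$. Differentiating (4),
$$\partial_T\mathcal D=\pi_T\big(\kappa(d_T)+d_T\kappa'(d_T)\big)-\sum_UR_{TU}\kappa'(d_U)\le C.\tag{15}$$

If $\gamma_T$ is the largest weight, then $a_\gamma\le\gamma_T$ and $d_T(\gamma)\ge d_T(\mathbf 1)$. So $c\le\mathcal D\le1$ on the simplex $\sum_T\gamma_T=1$. Define
$$t^2=\sup_\gamma\frac{\mathcal N+\eta(\sum_T\sqrt{\gamma_T})^2}{\mathcal D},\qquad\Psi=\mathcal N+\eta\Big(\sum_T\sqrt{\gamma_T}\Big)^2-t^2\mathcal D .$$
Then $\Theta\le t^2\le\Theta+C\eta$. The function $\Psi$ is homogeneous and nonpositive, and its supremum on the simplex is zero.

By (15), there is $c_\eta>0$ such that $\partial_T\Psi\ge1$ whenever $\sum_U\gamma_U\ge1$ and $\gamma_T\le c_\eta$. At a point of the simplex with $\gamma_T\le c_\eta/2$, raising $\gamma_T$ to $c_\eta$ shows that $\Psi\le-c_\eta/2$. The supremum is therefore attained at some $\gamma>0$, where $\Psi=0$ and $\nabla\Psi=0$.

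By (14) and (15), the equation $\nabla\Psi=0$ is exactly (5) with
$$f=f_0,\qquad v_T=\frac{t^2}{\tau(d_T)^2},\qquad\zeta_T=\frac{\eta\sum_U\sqrt{\gamma_U}}{\pi_T\sqrt{\gamma_T}}>0 .$$
Since $\gamma_T\zeta_T\le C\eta$, (6) follows from (14). The bound on $\mathcal N$ follows from $\Psi=0$.

To make $f$ continuously differentiable, average $f_0$ over shifts in a short symmetric interval. Choose $v_T$ by the first equation of (5), whose left side is continuous and strictly decreasing in $v_T$. Then choose $\zeta_T$ by the second. All quantities converge to their previous values as the interval shrinks, so the conclusions persist. ∎

## Appendix B

*Proof of Proposition 1.* A *field* is a sequence of random vectors in $\mathbb R^p$ that are odd functions of $(g,g',g'')$. Closures are taken in the seminorm
$$|||x|||=\limsup_p\max_i\|x_i\|_{L^2}.$$
A field is *linear* if it is $Ag$, $Ag'$ or $Ag''$ with $A\in\mathcal A$. It is *regular* if it is built from $g,g',g''$ by finitely many linear combinations, multiplications by members of $\mathcal A$, and entrywise odd $C^1$ Lipschitz functions. The fields in (7) are regular. Regular fields have bounded Lipschitz constants, so their entries are uniformly subgaussian.

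*Step 1: diagram fields.* A *diagram* is a connected rooted multigraph with edge matrices in $\mathcal A$, together with *legs* attached to its vertices. A leg contributes the entry of a linear field at the label of its vertex. Counting legs, the root has odd degree and all other vertices have even degree. Summing over the non-root labels defines a field. Let $\mathcal C$ be the closed span of these fields.

By Wick's formula, a joint moment of diagram fields at index $i$ is a finite sum of values $\operatorname{val}_i(H)$, where $H$ has even degrees and matrices in $\mathcal A$. Each such value converges uniformly to a constant depending only on the type of $i$. We prove this by induction on the size of $H$.

Split each edge into its type-constant diagonal part and its hollow part. A diagonal edge can be contracted, or removed if it is a loop, with its weight absorbed into an adjacent edge or kept at the root. A non-root vertex of degree two can be removed by multiplying its two matrices. If edges remain and neither reduction applies, all edges are hollow and all non-root degrees are at least four. Then either there is no 2-cut or some pocket contains an edge, and Lemma 1 shows that the value is $o(1)$.

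Consequently, for $x,x'\in\mathcal C$, the moment $\mathbb Ex_ix_i'$ converges uniformly on type $T$ to a limit $\langle x,x'\rangle_T$. All $\pi_T$ are positive, so $|||x|||^2\le C\lim p^{-1}\mathbb E\|x\|_2^2$ on $\mathcal C$. Hence
$$|||Ax|||\le C_A|||x|||\quad\text{whenever }A\in\mathcal A\text{ and both }x,Ax\in\mathcal C.\tag{16}$$

*Step 2: regular fields belong to $\mathcal C$.* Consider a fixed rooted tree with edge matrices of norm at most one, a vector $a$ of norm at most one at the root, and a set $O$ of *open* vertices. Each non-open leaf $l$ carries a factor $G_l(y^l_{j(l)})$. Here $y^l$ is regular, and $G_l$ is odd and $C^1$ with $|G_l(x)|+|G_l'(x)|\le e^{|x|}$. Each non-leaf vertex with no open vertex at or below it has an odd number of children.

Let $X_{j_O}$ be the product of all factors, summed over the labels outside $O$. We claim that for every fixed $q\ge2$,
$$\sum_{j_O}\|X_{j_O}\|_{L^q}^2\le C.\tag{17}$$
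We use induction on the number of vertices, and then on the number of non-open leaves.

Suppose first that a deepest open vertex has a child. That branch is a factor of the same form, with no open vertex and with a matrix row as its root vector. Hölder's inequality removes it, and induction applies to both pieces.

Otherwise, the Poincaré, Minkowski and Hölder inequalities give
$$\|X_{j_O}-\mathbb EX_{j_O}\|_{L^q}^2\le C\sum_{l}\sum_{j(l)}\|X^{(l)}_{j_O,j(l)}\|_{L^{2q}}^2 .$$
Here $l$ runs over the non-open leaves, and $X^{(l)}$ is obtained by opening $l$ and removing its factor. Induction bounds the sum of the right side over $j_O$.

It remains to bound the means. If $O=\emptyset$, the mean is zero by oddness. If the tree is a single open vertex, the means form the vector $a$. In every other case there is an open non-root leaf. Delete it and open its parent. Its edge matrix has norm at most one, so this cannot decrease the sum of squared means. Induction now proves (17).

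Given a regular field, replace its nonlinearities by odd polynomials one at a time, starting with the last. Weighted approximation of the derivative lets us make the error in a function and in its derivative at most $\epsilon e^{|x|}$. At each replacement, all later nonlinearities are already fixed polynomials. The change in an output entry is thus a finite sum of trees as above, with $O=\emptyset$ and at least one leaf carrying the error. By (17) it is $O(\epsilon)$ in $L^2$, uniformly over entries. The final field is a combination of diagram fields, which proves the claim of this step.

*Step 3: Gaussian fields.* We define two families recursively.

- A *generator* is a linear field, or a hollow matrix times a branching field.
- A *branching field* is the highest Wiener chaos component of the entrywise product of an odd number $r\ge3$ of generators.

Both are combinations of diagram fields. Each is represented by a tree in which every non-root vertex has at least three children, counting legs. Their moments are given by Wick pairings that join no two legs of the same field. Let $\mathcal G$ and $\mathcal H$ be the closed spans of the generators and of the branching fields.

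Consider such a pairing that connects $r\ge3$ generators at a common root. We claim that its value is $o(1)$. The generators cannot all be linear. Choose one with the most legs, and let $e$ be its hollow root edge. By Lemma 1, it suffices to show that $e$ lies in no 2-cut. Suppose it does, and let $S$ be the side of the cut without the root.

If $S$ meets only one tree, take a topmost vertex of $S$. Its parent edge leaves $S$, and its children begin three further edge-disjoint paths that leave $S$. This is impossible.

So $S$ meets two trees, and the two cut edges are the parent edges of their topmost vertices in $S$. Thus $S$ consists of the chosen tree and a full subtree of a second tree, and their legs are paired entirely with each other. By maximality, that subtree is the whole second tree. This contradicts connectedness and proves the claim.

Only pairings that match generators in pairs survive. Members of $\mathcal G$ are therefore asymptotically jointly Gaussian at each index, uniformly on each type. The claim also gives $\langle\mathcal G,\mathcal H\rangle_T=0$.

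Now compare a branching field with the Hermite (Wick) polynomial of the same generators, formed using their limiting covariance on type $T$. The first is the highest chaos component of the second. By the claim, both have the same limiting second moment on type $T$, namely the permanent of that covariance matrix. Their difference on type $T$ therefore has seminorm zero.

Let $z\in\mathcal G$ have limiting variance $v>0$ on type $T$, and let $G$ be odd and Lipschitz with $\mathbb EG'(\sqrt v g_0)=0$. Its Hermite expansion contains only odd degrees $r\ge3$. Approximate $z$ by a combination of generators with the same variance, and truncate the expansion. This shows that
$$I_TG(z)\in\mathcal H.\tag{18}$$

*Step 4: covariances.* Call a regular field *white* if it lies in $\mathcal H+\operatorname{span}_T\{I_Tg,I_Tg',I_Tg''\}$. By Step 2 and (16), hollow matrices map white fields into $\mathcal G$. For white $u,u'$ and hollow $B$, it follows that $p^{-1}\mathbb E\langle u,Bu'\rangle\to0$. Indeed, if either field is in $\mathcal H$, move $B$ onto the other and use orthogonality. If both are linear, use the diagonal of $B$.

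Splitting $A^\top I_TA'$ into its diagonal and hollow parts now yields
$$\langle Au,A'u'\rangle_T=\sum_Uc_T(AI_UA'^\top)\,\langle u,u'\rangle_U.\tag{19}$$

The fields $\xi$ and $I_\emptyset\psi(g)$ are white, the latter by (18). Also,
$$e\,z^{r+1}=(I-I_\emptyset)L\psi(g)+(Q-d)u^r+\xi,$$
and both matrices on the right are hollow. Suppose that $z^r\in\mathcal G$ has variances $v_T$. Then $u^r\in\mathcal H$ by (18), so $z^{r+1}\in\mathcal G$. The cross terms in (19) vanish, and (5) shows that $z^{r+1}$ again has variances $v_T$.

Let $\Delta_T^r$ and $\tilde\Delta_T^r$ be the limiting second moments of $z^{r+1}-z^r$ and $u^{r+1}-u^r$ on type $T$. Since $f'$ takes values in $(0,1)$ on an interval, $\operatorname{Var}f'(z_T)\le\theta e_Td_T$ for some $\theta<1$. Expand in Hermite polynomials and use $1-x^j\le j(1-x)$ for $|x|\le1$. This gives $\tilde\Delta_T^r\le\theta(e_T/d_T)\Delta_T^r$. By (19) and the identity $\sum_T\gamma_TR_{TU}=\pi_U\gamma_Ud_U$,
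$$\sum_T\pi_T\gamma_Te_T^2\Delta_T^{r+1}=\sum_U\pi_U\gamma_Ud_Ue_U\tilde\Delta_U^r\le\theta\sum_U\pi_U\gamma_Ue_U^2\Delta_U^r .$$
Since $\Delta_T^0\le4v_T$, the geometric decay follows.

*Step 5: correlation with the signs.* By Bessel's inequality and (16), it suffices to prove (8) with $u^r$ replaced by a branching field supported on $J^c$. The correlations vanish unless all its legs involve $g$. In that case the correlation with $\sigma_j$ is a fixed Hermite coefficient of the sign function, times the value of the tree with all legs joined to $j$.

The sum of squares over $j\in J$ is thus a multiple of the value of a graph with even degrees. It consists of two copies of the tree sharing the root and the vertex $j$. Each non-root tree vertex has three edge-disjoint paths to $j$, so a child edge of the top branching vertex lies in no 2-cut. That edge is hollow, either by definition or because it has the form $(I-I_\emptyset)AI_\emptyset$. Lemma 1 gives (8). ∎

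## Appendix C

*Proof of Lemma 5.* On $J^c$, put $A=Q_1\operatorname{Diag}(Q_1)^{-1}-I$. By Lemmas 2 and 3, $\|A\|\le C$ and $\|A\|_{\max}\le C\mu$. The range of $I+A$ is $F$. Set
$$\delta_r=2^{-r-2}\delta,\qquad t_{r+1}=t_r+2\delta_r,\qquad\epsilon_r=\big(c(\delta/\Lambda)^8\big)^{2^r},\qquad y^0=y .$$

Suppose that $y^r$ is odd and $\Lambda_r$-Lipschitz, with $\mathbb P(|y_i^r|>t_r)\le\epsilon_r$ for all $i$. Let $\Delta$ be its soft thresholding at level $t_r+\delta_r$, and define
$$H=\sqrt{\pi/2}\;\mathbb E[\Delta\sigma^\top],\qquad y^{r+1}=y^r-(I+A)(\Delta-Hg).$$
The increment is odd, lies in $F$, and is uncorrelated with $\sigma$. For a unit vector $a$, the Bessel and Poincaré inequalities give
$$\|H^\top a\|_2\le C\|\langle a,\Delta\rangle\|_{L^2}\le C\Lambda_r\sqrt{\epsilon_r}.$$
So we may take $\Lambda_{r+1}=C\Lambda_r$. Moreover $|y_i^{r+1}|\le t_r+\delta_r+|X_i|$, where $X=-A\Delta+(I+A)Hg$.

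Let $\chi$ be the even ramp function that vanishes on $[0,t_r]$ and equals one beyond $t_r+\delta_r$. Then
$$\|\nabla(A\Delta)_i\|_2\le\Lambda_rY_i,\qquad Y_i=\Big(\sum_jA_{ij}^2\chi(y_j^r)^2\Big)^{1/2}.$$
Here $\mathbb EY_i\le C\sqrt{\epsilon_r}$, and $Y_i$ is $C\mu\Lambda_r/\delta_r$-Lipschitz. Since $X_i$ has mean zero, two applications of Poincaré's inequality give
$$\|X_i\|_{L^q}\le C\Lambda_r\sqrt{q\epsilon_r}+Cq\mu\Lambda_r^2/\delta_r.\tag{20}$$

As long as $\epsilon_r\ge\mu$, Markov's inequality with $q=8$ yields
$$\mathbb P(|y_i^{r+1}|>t_{r+1})\le(C\Lambda_r/\delta_r)^{16}\epsilon_r^4\le\epsilon_r^2=\epsilon_{r+1}.$$
The second inequality holds for all $r$ when $c$ is small, because $\Lambda_r/\delta_r\le C^{r+1}\Lambda/\delta$.

After $O(\log\log p)$ rounds we have $\epsilon_r<\mu$. Perform one more round and use (20) with $q=\log p$. Its right side is at most $\sqrt\mu(\log p)^C\to0$. Take $\tilde y=y^{r+1}-y$. ∎

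*Proof of Proposition 2.* Choose $\eta,\delta,\psi$ such that $(t+3\delta)/\bar\psi\le t_1$. Put
$$H=\sqrt{\pi/2}\;\mathbb E[Qu^r\sigma^\top],\qquad w=w^r-Hg .$$
The columns of $H$ lie in $F$, and its row norms are $o(1)$ by (8). On $J^c$,
$$y:=w+\xi=f(z^r)+e(z^{r+1}-z^r)-Hg .$$
This field is odd and $C^{r+1}$-Lipschitz. Proposition 1 gives
$$\max_i\mathbb P(|y_i|>t+\delta)\le2\exp(-c\theta^{-r})+o(1).$$
For a large fixed $r$, Lemma 5 therefore applies with $t_0=t+\delta$. Define
$$W=\mathbb E[w+\tilde y\mid\sigma]/\bar\psi .$$

Since $\mathbb E[L\psi(g)\mid\sigma]=\bar\psi L\sigma$, we have $W\in L\sigma+F$. The terms $Qu^r-Hg$ and $\tilde y$ are uncorrelated with $\sigma$, so $\mathbb E[W\sigma^\top]=L$.

Since $\mathbb E[\xi\mid\sigma]=0$, we have $\bar\psi W=\mathbb E[y+\tilde y\mid\sigma]$ on $J^c$. The Jensen and Markov inequalities then give
$$\mathbb P\big(\bar\psi\|W_{J^c}\|_\infty>t+3\delta\big)\le p\cdot o(1)^{\log p}=p^{-\omega(1)}.$$
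The subgaussian bound follows from Gaussian concentration for $w+\tilde y$ and Jensen's inequality. ∎

*Proof of Lemma 6.* Let $M_1$ and $M_2$ be the first two absolute moments of a nonzero coefficient. Put $\ell_k=\prod_{i\ne k}(s_i/p_i)$. For good $J$ we have $\mathbb E[Wx^\top\mid J]=M_1L$ and $\operatorname{tr}L_i=s_i$. Therefore
$$\mathbb E[\Phi(W)_k\mid J]=M_1\ell_k\,\mathcal P_k(L_k).$$
Lemma 2(c) and $\mathcal P_k(P_k)=0$ give the first claim.

Set $V=0$ on bad supports. On good supports, define
$$V(Z)=\sum_k\frac{\alpha_k}{M_2\ell_k\rho_k(\alpha_k-\rho_k)}\Big(L_1\otimes\dots\otimes(P_k-S_k)Z_k\Pi_k\otimes\dots\otimes L_K\Big)x .$$
Since $\Pi_k(P_k-S_k)=0$, this vector lies in $F$, and the $k$th factor of the $k$th summand has trace zero. Only that summand contributes to $\mathbb E[\Phi(V(Z))_k\mid J]$. Lemma 2(c) now gives $\mathbb E\Phi(V(Z))=Z+o(1)$.

Given $J$, the vectors $x$ and $V(Z)$ are $C$-subgaussian, which proves the $\ell_\infty$ bound. By a net argument, the spectral norms of $x_{(k)}$, $V(Z)_{(k)}$ and $W_{(k)}$ have subgaussian tails at scale $(\sqrt{p_k}+\sqrt{p/p_k})(\log p)^C$. So $\|\Phi(W)\|$ and $\|\Phi(V(Z))\|$ have exponential tails at scale $\beta(\log p)^C$. Truncation at $\log^2p$ times this scale changes means and probabilities by $p^{-\omega(1)}$. Matrix concentration with $u=\log^2p$ completes the proof. ∎

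*Proof of Corollary 1.* (a) Set $\gamma_{\{k\}}=1$ and let the other weights tend to zero. Then $d_{\{k\}}(\gamma)\to d_k^0$, and the ratio in (4) tends to $\Theta_k$.

(b) As $d\to0$, Mills' ratio gives $\kappa(d)\sim\tau^{-2}\sim1/(2\log(1/d))$. By (14), $d\kappa'=o(\kappa)$, so $\kappa(d)/d$ is decreasing near zero. Put $d_T^0=\prod_{k\in T}d_k^0$, $\ \kappa_T=\kappa(d_T^0)$, and $\kappa_\emptyset=1$. Restrict the integral defining $d_T$ to $\Omega_T$ and use $1/(1+x)\ge1-x$. This gives
$$d_T(\gamma)\ge d_T^0\Big(1-\sum_{U\supsetneq T}\frac{\pi_U\gamma_U}{\pi_T\gamma_T}b_{U\setminus T}\Big).$$
For small $\alpha_0$, it follows that
$$\mathcal D-\mathcal N\ge\sum_{U\ne\emptyset}\pi_U\gamma_U\Big(\kappa_U-\sum_{T\subsetneq U}\kappa_Tb_{U\setminus T}\Big).$$

Suppose all $\Theta_k<1$, that is, $b_k<\kappa_{\{k\}}$. The brackets with $|U|=1$ are then positive. For $|U|\ge2$, let $\ell=\max_{k\in U}\log(1/d_k^0)$. We have $\kappa_U\ge c/(K\ell)$, while each subtracted term is at most $C/(\ell\log(1/\alpha_0))$. All brackets are thus positive for small $\alpha_0$, and $\Theta<1$. The other direction is (a).

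(c) Take both modes on the Donoho–Tanner curve, so that $b_k=\kappa(d)$ with $d=d_k^0$. Set $\gamma_{\{1\}}=\gamma_{\{2\}}=1$ and $\gamma_{\{1,2\}}=x$. As $x\downarrow0$, we have $d_{\{1,2\}}\to d^2$ and
$$\pi_{\{1\}}d_{\{1\}}=(\alpha-\rho)\int_{\lambda>0}\frac{\lambda\,d\nu_2}{\lambda+x(1-\lambda)}=\pi_{\{1\}}d-x(1-\rho)^2d\,\kappa(d)+o(x).$$
Hence
$$\mathcal N-\mathcal D=x(1-\rho)^2\big[\kappa(d)^2+2d\,\kappa(d)\kappa'(d)-\kappa(d^2)\big]+o(x).$$
As $\alpha\to1$ along the curve, $d\to1$, $\ \kappa\to2/\pi$ and $\kappa'\to1-2/\pi$. The bracket tends to $2/\pi-4/\pi^2>0$. So some fixed $\gamma$ has $\mathcal N>\mathcal D$. By continuity, this persists when $\rho$ is decreased slightly. ∎
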